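# On the Cost of Equivalent Covariate Laws in Transfer Learning of Functional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Reimherr analyze transfer learning for functional linear regression under either of two conditions. Each source covariance operator commutes with the target's, or it is a Hilbert–Schmidt perturbation of the target's, as happens for equivalent Gaussian laws. We ask whether the two conditions permit the same amount of transfer, and show that they do not. Suppose there are $n_0$ target observations and $T$ sources of size $n$, the source slopes lie within RKHS distance $h$ of the target slope, and the eigenvalues decay as $j^{-2r}$. Under the Hilbert–Schmidt condition, the minimax excess risk has an additional term $hn^{-r}n_0^{-1/2}$, capped at the target-only rate. Our upper and lower bounds agree up to a factor $T^{o(1)}$. The estimator learns from the source covariates the directions in which pooling is biased, and calibrates along them. For small sources, removing the additional term takes $T=n_0^{\Theta(\log n_0/\log\log n_0)}$ of them, and an estimator based on the Carleman determinant attains this threshold.

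## 1 Introduction

Functional data often arrive in many small batches. Each clinic, device or volunteer contributes a few curves, and has its own regression function and its own covariate distribution. Transfer learning tries to use these source batches to improve prediction on a target task. We study it in the functional linear regression (FLR) model
$$Y=\langle X,\beta\rangle_{L^2}+\epsilon ,$$
where the slope $\beta$ belongs to a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$.

Lin and Reimherr (2022) call a source transferable when its slope is within RKHS distance $h$ of the target's. Their algorithm, TL-FLR, fits one slope to the pooled sources and then fits an offset to the target. Its risk bound has one term for each step, and it depends on the source sample sizes only through their total. The bound is stated under either of two conditions on the covariance operators, a commutation condition or a Hilbert–Schmidt condition. For Gaussian curves the latter is the Feldman–Hájek criterion for the covariate laws to be equivalent, so it looks like a very mild covariate shift.

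We ask whether equivalent covariate laws allow as much transfer as commuting ones, for any algorithm. Write $N=nT$ and $b=2r/(2r+1)$. Our contributions are the following.

1. We determine the minimax rate under the Hilbert–Schmidt condition. Up to a factor $T^{o(1)}$ in the last term, it is
$$N^{-b}+h^{2/(2r+1)}n_0^{-b}+\min\Big\{\frac{h}{n^{r}\sqrt{n_0}},\;n_0^{-b}\Big\}.$$
Under commutation, the rate consists of the first two terms. The third depends on the size of a single source, and not on the total.

2. We attain this rate without knowing any covariance operator. The bias of pooling is rough in the RKHS sense. However, the Hilbert–Schmidt condition confines it to an ellipsoid of finite trace, which can be estimated from the source covariates.

3. We find how many small sources are needed to remove the third term. The answer is $\log T\asymp(\log n_0)^2/\log\log n_0$, so no polynomial number is enough.

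**Literature review.** The target-only rate $n_0^{-b}$ is due to Cai and Yuan (2012). Among later works on transfer for FLR, Hu and Lin (2025) assume common eigenfunctions, and Wu, Luo and Zhang (2026) assume commutation. We know of no earlier lower bound that separates the two conditions.

In sparse regression, Li, Cai and Li (2022) showed that unequal covariances can inflate the bias of pooling. He et al. (2024) remove this inflation by joint fitting, but their optimality result requires the size of each source to grow quadratically with the number of sources. These papers also have a term of order $h/\sqrt{n_0}$, up to logarithms. It comes from an $\ell^1$ constraint and is present for equal designs, whereas ours is caused by the covariate shift.

Our setting is also a panel with correlated random coefficients. We borrow the within-unit projection of Chamberlain (1992). His theory and that of Graham and Powell (2012) need at least as many observations per unit as coefficients, which is impossible for a functional slope.

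Several other ideas have precedents. Moment-matching priors go back at least to Lepski, Nemirovski and Spokoiny (1999). Verzelen and Gassiat (2018) showed that an unknown covariance can hide the signal strength of a single regression. Unbiased estimates of polynomial approximations to an inverse covariance appear in Robins et al. (2008) and Kong and Valiant (2018). Determinant weights are used by Dereziński and Mahoney (2019), and the bounds we use for the Carleman determinant are classical (Simon, 2005, Chapter 9).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ or operator norm, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. A bar denotes an average over $t=1,\dots,T$. The span of the first $m$ coordinate vectors is $V_m$, and $u\odot v=uv^\top+vu^\top$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the constants in Assumptions 1 and 2. Statements with $O_{\mathbb P}$ refer to $n_0\to\infty$ and are uniform in $n,T,h$ and over the parameter space.

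## 2 Preliminaries and Backgrounds

**Problem Set-up.** We observe independent samples from
$$Y^{(t)}=\langle X^{(t)},\beta^{(t)}\rangle_{L^2}+\epsilon^{(t)},\qquad t=0,1,\dots,T.$$
The curve $X^{(t)}$ is a centered Gaussian element of $L^2$ with covariance kernel $C^{(t)}$, and $\epsilon^{(t)}\sim N(0,1)$ is independent of it. The target, $t=0$, has $n_0$ observations. Each source has $n\ge4$ observations, and $N=nT\ge n_0$.

Let $L_K$ be the integral operator of $K$, taken to be injective and of trace class. Put
$$x=L_K^{1/2}X,\qquad \beta^{(t)}=L_K^{1/2}f_t,\qquad \Gamma_t=L_K^{1/2}L_{C^{(t)}}L_K^{1/2}.$$
Then $x$ has covariance $\Gamma_t$ in task $t$, and $\|\beta^{(t)}\|_K=\|f_t\|$. The excess risk of $\hat\beta=L_K^{1/2}\hat f$ is
$$\mathcal E(\hat\beta)=\mathbb E_{X^{(0)}}\langle X^{(0)},\hat\beta-\beta^{(0)}\rangle^2=\|\Gamma_0^{1/2}(\hat f-f_0)\|^2 .$$

**Similarity Measure.** All sources are transferable:
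$$\|\beta^{(0)}\|_K\le1,\qquad \|\beta^{(t)}-\beta^{(0)}\|_K\le h,\qquad n_0^{-1/2}\le h\le1. \tag{1}$$
Offsets much smaller than $n_0^{-1/2}$ cannot be detected from the target sample, so we leave them aside.

**Learning Framework.** The transfer step of TL-FLR estimates the pooled slope $\beta_{\mathcal S}=L_K^{1/2}f_{\mathcal S}$, defined by
$$\bar\Gamma f_{\mathcal S}=\frac1T\sum_{t=1}^T\Gamma_tf_t. \tag{2}$$
Its calibration step relies on $\|f_{\mathcal S}-f_0\|\lesssim h$. This would be automatic for a scalar-weighted average of the $f_t$, but the weights in (2) are operators.

## 3 Methodology

### 3.1 Scores and Calibration

Our estimators share their first and last steps. Let $n'=\lfloor n/4\rfloor$, and let $d$ be a truncation level.

> **Score Step.** Let $\hat\Gamma$ be the average of $x\otimes x$ over the first $n'$ observations of every source, with eigenpairs $(\hat s_j,\hat\phi_j)$. Define $U\theta=\sum_{j\le d}\hat s_j^{-1/2}\theta_j\hat\phi_j$ for $\theta\in\mathbb R^d$. Replace every remaining curve by its score vector $z=U^*x$.
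>
> **Calibration Step.** Given $\hat\theta_{\mathcal S}\in\mathbb R^d$ and a subspace $V$, both computed from the sources, let $\hat\theta$ minimize the target's squared error over $\hat\theta_{\mathcal S}+V$. Output $\hat\beta=L_K^{1/2}U\hat\theta$.

### 3.2 Transfer with Learned Calibration Directions

A smooth offset can produce a rough bias, because a source may correlate low-frequency scores with high-frequency ones. Algorithm 1 first removes the lowest frequencies within each source. It then estimates where the remaining offset can be sent.

> **Algorithm 1.** Input: integers $k<m\le d$. Write $\mathrm{lo}=\{1,\dots,k\}$ and $\mathrm{hi}=\{k+1,\dots,d\}$, where $k\le n'$.
>
> 1. Run the Score Step.
> 2. In source $t$, take $3n'$ unused observations, with score matrix $Z_t$ and responses $Y_t$. From $Z_{t,\rm lo}$ alone, choose a $2n'\times3n'$ matrix $Q_t$ with orthonormal rows and $Q_tZ_{t,\rm lo}=0$. Call the rows of $(Q_tZ_{t,\rm hi},Q_tY_t)$ the reduced observations.
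> 3. Let $\hat\theta_{\mathcal S}$ be the least squares fit to all reduced observations, and let $\hat M$ be the second moment matrix of their covariates.
> 4. Let $\hat M_t',\hat M_t''$ be the corresponding matrices for the two halves of the reduced observations of source $t$. With $\Lambda=\operatorname{diag}((k/j)^r)_{j\in\rm hi}$, let $\hat W$ be the symmetric part of
> $$\frac1T\sum_t(\hat M_t'-I)\Lambda^2(\hat M_t''-I).$$
> Let $\hat P$ project onto its top $m$ eigenvectors, or onto all of them if there are fewer.
> 5. Calibrate with $V=V_m+\operatorname{range}(\hat M^{-1}\hat P)$. Vectors indexed by $\mathrm{hi}$ are padded with zeros.

## 4 Theoretical Analysis

**Assumption 1 (Eigenvalue decay).** The operator $\Gamma_0$ is injective, and its eigenpairs $(s_j,\phi_j)$ satisfy $s_j\asymp j^{-2r}$.

Necessarily $r>1$. Indeed, the $s_j^{1/2}$ are the singular values of a product of two Hilbert–Schmidt operators, so they are summable.

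**Assumption 2 (Covariate shift).** Fix $\eta\in(0,1/2]$. We have $\Gamma_t=\Gamma_0^{1/2}\Sigma_t\Gamma_0^{1/2}$, and one of the following holds for all sources.

- **(C)** $\Sigma_t$ commutes with $\Gamma_0$, and $\|\Sigma_t-I\|\le\eta$.
- **(HS)** $\|\Sigma_t-I\|_{\rm HS}\le\eta$.

These are uniform versions of the two conditions of Lin and Reimherr. For fixed $K$ and $C^{(0)}$, let $\Theta_{\rm C}(h)$ and $\Theta_{\rm HS}(h)$ be the sets of slopes and source covariances that satisfy (1) and the respective condition. Put
$$d_0=n_0^{1/(2r+1)},\qquad k_0=(h^2n_0)^{1/(2r+1)}.$$
Then $d_0/n_0=n_0^{-b}$ is the target-only rate. We call $k_0/n_0=h^{2/(2r+1)}n_0^{-b}$ the *offset rate*.

### 4.1 Pooling under the Two Conditions

The first proposition is our benchmark. It is essentially the result of Lin and Reimherr, made uniform in $T$ and sharp for small $h$.

**Proposition 1.** *Over $\Theta_{\rm C}(h)$, pooled least squares followed by calibration has excess risk $O_{\mathbb P}(N^{-b}+k_0/n_0)$. This rate is minimax.*

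**Proposition 2.** *Let $T=2$. There is a subfamily of $\Theta_{\rm HS}(h)$ on which $\bar\Gamma=\Gamma_0$ and $\beta_{\mathcal S}=0$, with the following property. For every estimator based on the target sample, some member of the subfamily gives $\mathcal E\ge c\min\{h^2,n_0^{-b}\}$ with probability at least $1/8$.*

Under (HS), therefore, even exact knowledge of both sides of (2) does not improve on the target-only rate unless $h^2\ll n_0^{-b}$. The inequality $\|f_{\mathcal S}-f_0\|\lesssim h$ fails.

Lin and Reimherr state their upper bound for $n_0/N\nrightarrow0$, and their proof takes $h$ to be bounded below relative to the noise level. In that range all the rates in this paper are of order $n_0^{-b}$. The two conditions separate in the range where transfer can improve the rate.

### 4.2 Minimax Excess Risk under the Hilbert–Schmidt Condition

For $0<\kappa\le1$, define
$$\Psi(\kappa)=N^{-b}+h^{2/(2r+1)}n_0^{-b}+\min\Big\{\frac{\kappa h}{n^r\sqrt{n_0}},\;n_0^{-b}\Big\}.$$

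**Theorem 1 (Upper Bound).** *Let*
$$d=\lceil N^{1/(2r+1)}\rceil,\qquad k=\lfloor\min(n',k_0)\rfloor,\qquad m=\lceil k_0+hk^{-r}\sqrt{n_0}\,\rceil .$$
*If $m<d_0$, use Algorithm 1. Otherwise calibrate with $\hat\theta_{\mathcal S}=0$ and $V=V_{\lceil d_0\rceil}$. Then $\mathcal E(\hat\beta)=O_{\mathbb P}(\Psi(1))$ over $\Theta_{\rm HS}(h)$.*

The third term arises as follows. After Step 2, the offsets have size $a=hk^{-r}$. The matrix estimated by $\hat W$ has bounded trace, so the squared bias outside its top $m$ eigenvectors is $O(a^2/m)$. Calibrating along these eigenvectors costs $m/n_0$, and the two costs balance at $a/\sqrt{n_0}$.

One might expect a large number of sources to allow a much better correction. The next theorem rules this out.

**Theorem 2 (Lower Bound).** *Let $T'=T+16$ and $\kappa_T=\exp(-C\sqrt{\log T'\log\log T'})$, for a sufficiently large constant $C$. Then*
$$\inf_{\tilde\beta}\ \sup_{\Theta_{\rm HS}(h)}\ \mathbb P\big\{\mathcal E(\tilde\beta)\ge c\,\Psi(\kappa_T)\big\}\ge\frac18 .$$
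*The infimum is over all estimators based on the target and source data, including those that know $C^{(0)}$ and $h$.*

Since $\kappa_T=T^{-o(1)}$, the two theorems determine the minimax exponent whenever $T$ is at most polynomial in $n_0$.

For example, take $r=2$, $h=n_0^{-1/3}$, $n=4$ and $T=n_0^2$. The three situations have different rates.

| Setting | Excess risk |
|---|---|
| (C), best estimator | $n_0^{-14/15}$ |
| (HS), best estimator | $n_0^{-5/6+o(1)}$ |
| (HS), best use of the target sample and the exact pooled equation (2) | $n_0^{-4/5}$ |

## 5 Extension to Superpolynomially Many Sources

The factor $\kappa_T$ cannot be replaced by a constant. For a symmetric matrix $E$, consider the Carleman determinant and its associated adjugate,
$$D(E)=\det(I+E)e^{-\operatorname{tr}E},\qquad G(E)=D(E)(I+E)^{-1}.$$
Both extend to entire functions of $E$. Let $D_p$ and $G_p$ be their homogeneous parts of degree $p$, regarded as symmetric $p$-linear maps.

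Multiplying the normal equations of a source by $G$ turns its matrix weight into the scalar weight $D$. Under (HS), short Taylor expansions of $D$ and $G$ are accurate in every dimension.

> **Algorithm 2.** Input: integers $d$ and $\ell$.
>
> 1. Run the Score Step.
> 2. In source $t$, take $\ell+1$ unused observations $(z_i,Y_i)$. With $\hat E_i=z_iz_i^\top-I$, compute
> $$\hat D_t=\sum_{p=0}^{\ell}D_p(\hat E_1,\dots,\hat E_p),\qquad \hat g_t=\sum_{p=0}^{\ell}G_p(\hat E_1,\dots,\hat E_p)\,z_{\ell+1}Y_{\ell+1}.$$
> 3. Calibrate with $\hat\theta_{\mathcal S}=\sum_t\hat g_t\big/\sum_t\hat D_t$ and $V=V_{\lceil k_0\rceil}$.

Write $\ell_0=\log n_0/\log\log n_0$.

**Theorem 3.** *Suppose $n\ge3\ell_0$ and $T\ge n_0^{3\ell_0}$. With $d=\lceil n_0^{1/(2r)}\rceil$ and $\ell=\lceil2\ell_0\rceil$, Algorithm 2 satisfies $\mathcal E(\hat\beta)=O_{\mathbb P}(k_0/n_0)$ over $\Theta_{\rm HS}(h)$.*

Together, the three theorems identify a critical source size,
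$$n_*=k_0^{\,1-1/(2r)}.$$

**Corollary 1.** *The following hold over $\Theta_{\rm HS}(h)$.*

1. *If $n\ge n_*$, the offset rate is attained as soon as $N\ge n_0h^{-1/r}$, just as under (C).*
2. *Fix $\alpha>0$, and suppose that $h\le n_0^{-\alpha}$ and $3\ell_0\le n\le n_*n_0^{-\alpha}$. The offset rate is attained if $T\ge n_0^{3\ell_0}$. For some $c_\alpha>0$, no estimator attains it if $T\le n_0^{c_\alpha\ell_0}$.*

## 6 Discussion and Future Work

Under commutation, the minimax rate does not depend on how the source data are divided among tasks. Under equivalent covariate laws it does. As the source size drops polynomially below $n_*$, the amount of source data needed for the offset rate changes from polynomial to quasi-polynomial.

**The remaining factor.** When the third term dominates and $T$ grows polynomially, our bounds can differ by the factor $\kappa_T$. We have not determined the exact subpolynomial factor in that range.

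**Scope.** The upper bounds use Gaussian curves, and their tuning depends on $r$ and $h$. Algorithm 2 serves to locate a threshold and is not meant for practice. Theorem 2 applies to every larger model, including the one that assumes only $\|\Sigma_t-I\|\le\eta$. The trace bound behind Theorem 1 fails there, and we do not know the minimax rate of that model.

## References

- Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *JASA* 107.
- Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60.
- Dereziński, M. and Mahoney, M. W. (2019). Distributed estimation of the inverse Hessian by determinantal averaging. *NeurIPS*.
- Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* 80.
- He, Z., Sun, Y., Liu, J. and Li, R. (2024). TransFusion: covariate-shift robust transfer learning for high-dimensional regression. *AISTATS*; arXiv:2404.01153.
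- Hu, X. and Lin, Z. (2025). Transfer learning meets functional linear regression: no negative transfer under posterior drift. *AAAI*; arXiv:2412.14563.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *JRSS B* 84.
- Lin, H. and Reimherr, M. (2022). On hypothesis transfer learning of functional linear models. arXiv:2206.04277.
- Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
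- Simon, B. (2005). *Trace Ideals and Their Applications*, 2nd ed. AMS.
- Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*.
- Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.
- Wu, J., Luo, S. and Zhang, J.-T. (2026). Transfer learning for robust functional linear regression. arXiv:2612.09977.

## Appendix A. Background

We use two published inequalities.

**Matrix moment inequality** (Tropp, 2016, Theorem I). For independent centered $d\times d$ random matrices $A_t$, let $v$ be the larger of $\|\sum_t\mathbb EA_tA_t^\top\|$ and $\|\sum_t\mathbb EA_t^\top A_t\|$. Then
$$\mathbb E\Big\|\sum_tA_t\Big\|\lesssim\sqrt{v\log(2d)}+\log(2d)\Big(\mathbb E\max_t\|A_t\|^2\Big)^{1/2}. \tag{3}$$

**Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $F$ of degree at most four in jointly Gaussian variables satisfies $\|F\|_{L^p}\lesssim p^2\|F\|_{L^2}$ for $p\ge2$. By Minkowski's inequality, the same bound holds for the Hilbert–Schmidt norm of a matrix of such polynomials.

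## Appendix B. Proofs for Section 4

The lemmas are stated and proved in Section B.4.

### B.1 Proof of the Upper Bound (Theorem 1)

Since $d^2/N\to0$, we may condition on the observations used in the Score Step and work on the event of Lemma 1. That lemma gives each task a Gaussian linear model with covariance $S_t$ and coefficient $\theta_t=Jf_t+O(d^{-r})$.

Put $a=hk^{-r}$. We have $hk_0^{-r}\sqrt{n_0}=k_0^{1/2}$, and hence $m\lesssim k_0+hn^{-r}\sqrt{n_0}$. It therefore suffices to prove the rate $N^{-b}+\min(m,d_0)/n_0$.

If $m\ge d_0$, this follows from Lemma 2 and $\operatorname{dist}(\theta_0,V_{\lceil d_0\rceil})\lesssim d_0^{-r}$. From now on let $m<d_0$.

**Transfer Step.** Regress the high scores of source $t$ on its low scores at the population level. The residual is independent of the low scores, and its covariance is the Schur complement
$$M_t=S_{t,\rm hi,hi}-S_{t,\rm hi,lo}S_{t,\rm lo,lo}^{-1}S_{t,\rm lo,hi}.$$
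The matrix $Q_t$ depends only on the low scores and annihilates them. By Gaussian rotation invariance, the reduced observations are i.i.d. from
$$\tilde y=\tilde z^\top\theta_{t,\rm hi}+\tilde\epsilon,\qquad\tilde z\sim N(0,M_t),$$
where the noise is independent, Gaussian and of bounded variance. By Lemma 1, $cI\preceq M_t\preceq CI$, and $E_t=M_t-I$ satisfies $\|E_t\|_{\rm HS}\le C$.

Let $\theta_{\mathcal S}=\bar M^{-1}T^{-1}\sum_tM_t\theta_{t,\rm hi}$. Since $\mathbb E\|\hat M-\bar M\|_{\rm HS}^2\lesssim d^2/N\to0$, we have $\|\hat M^{-1}\|=O_{\mathbb P}(1)$. The vector $\hat M(\hat\theta_{\mathcal S}-\theta_{\mathcal S})$ is the average of the independent vectors $\tilde z(\tilde y-\tilde z^\top\theta_{\mathcal S})$. This average has mean zero, and each term has second moment $O(d)$. Thus
$$|\hat\theta_{\mathcal S}-\theta_{\mathcal S}|^2=O_{\mathbb P}(d/N). \tag{4}$$

**The bias.** Put $\delta_t=J(f_t-f_0)$, so that $\sum_jj^{2r}\delta_{tj}^2\lesssim h^2$. Then
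$$\theta_{\mathcal S}=\theta_{0,\rm hi}+\bar\delta_{\rm hi}+\bar M^{-1}B+O(d^{-r}),\qquad B=\frac1T\sum_tE_t(\delta_t-\bar\delta)_{\rm hi}. \tag{5}$$
Let $W=T^{-1}\sum_tE_t\Lambda^2E_t$. We have $|\Lambda^{-1}(\delta_t-\bar\delta)_{\rm hi}|\lesssim a$. By Cauchy–Schwarz, for every vector $g$,
$$(g^\top B)^2\lesssim a^2\,g^\top Wg,\qquad\text{and}\qquad\operatorname{tr}W\le\max_t\|E_t\|_{\rm HS}^2\le C. \tag{6}$$
In particular $|B|\lesssim a\le1$. As $B$ is nonrandom under our conditioning, a second moment bound gives
$$|(\hat M^{-1}-\bar M^{-1})B|^2=|\hat M^{-1}(\bar M-\hat M)\bar M^{-1}B|^2=O_{\mathbb P}(d/N). \tag{7}$$

**The learned directions.** We claim that
$$|(I-\hat P)B|^2=O_{\mathbb P}(m/n_0). \tag{8}$$
If $n'>k_0$, then $a^2\lesssim k_0/n_0$ and (8) is immediate. Suppose instead that $k=n'\le k_0\le d$.

Write $F'=\hat M_t'-M_t$ and $F''=\hat M_t''-M_t$, which are independent and centered. Then $\hat W-W$ is the symmetric part of $T^{-1}\sum_tA_t$, where
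$$A_t=F'\Lambda^2E_t+E_t\Lambda^2F''+F'\Lambda^2F''.$$
For $H\succeq0$, the Gaussian fourth moment formula gives
$$\mathbb EF'HF'=\frac{\operatorname{tr}(HM_t)M_t+M_tHM_t}{n'}\preceq\frac{C\operatorname{tr}H}{n'}\,I .$$
Since $\operatorname{tr}\Lambda^4\le k=n'$, it follows that
$$\|\mathbb EA_tA_t^\top\|\lesssim\frac k{n'}+\frac d{n'}+\frac{dk}{n'^2}\lesssim\frac d{n'}.$$
The matrix $A_t^\top$ has the same law as $A_t$, and taking traces gives $\mathbb E\|A_t\|_{\rm HS}^2\lesssim d^2/n'$. Hypercontractivity with $p=2+\log T$ then yields
$$\Big(\mathbb E\max_t\|A_t\|^2\Big)^{1/2}\lesssim\frac{d\log^2N}{\sqrt{n'}}.$$
By (3), together with $n'\le d$, $N\asymp d^{2r+1}$ and $r>1$,
$$\mathbb E\|\hat W-W\|\lesssim\sqrt{\frac{d\log N}{N}}+\frac{d^{3/2}\log^3N}{N}\lesssim\frac1d\le\frac1m .$$
The $(m+1)$st eigenvalue of $W$ is at most $\operatorname{tr}W/m$. Weyl's inequality therefore gives
$$\|(I-\hat P)W(I-\hat P)\|\le\frac{\operatorname{tr}W}{m}+2\|\hat W-W\|=O_{\mathbb P}(1/m).$$
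Taking $g=(I-\hat P)B$ in (6), we obtain $|(I-\hat P)B|^2=O_{\mathbb P}(a^2/m)$. This proves (8), because $m\ge a\sqrt{n_0}$.

**Calibration Step.** The space $V$ contains $\hat M^{-1}\hat PB$ and the first $m\ge k$ coordinate vectors. Also,
$$\operatorname{dist}(\bar\delta,V_m)^2\lesssim h^2m^{-2r}\le k_0/n_0.$$
Combining (4), (5), (7) and (8) gives
$$\operatorname{dist}(\theta_0-\hat\theta_{\mathcal S},V)^2=O_{\mathbb P}(N^{-b}+m/n_0).$$
Since $\dim V\le2m$, Lemma 2 completes the proof. ∎

### B.2 Proof of the Lower Bound (Theorem 2)

Here we use the population scores $z_j=s_j^{-1/2}\langle x,\phi_j\rangle$. A slope with coefficients $\theta_j$ on these scores has squared RKHS norm $\sum_j\theta_j^2/s_j$. The excess risk is the squared Euclidean error in the coefficients.

Any positive definite covariance for finitely many scores is realized by a Gaussian curve. To see this, write the target curve as $\sum_{j\le p}z_j\mathbb E[z_jX]+X^\perp$, with $X^\perp$ independent of $z_1,\dots,z_p$, and change only the law of those scores.

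In every construction, the target coefficient ranges over the cube
$$\mathcal Q(m,\tau)=\{\theta:\ \theta_j=\pm\tau\text{ for }m<j\le2m,\ \theta_j=0\text{ otherwise}\}.$$
Its vertices have squared RKHS norm of order $m^{2r+1}\tau^2$. By Pinsker's inequality, $p$ observations with identity score covariance give total variation distance at most $\tau\sqrt p$ between neighboring vertices. It suffices to obtain each term of $\Psi(\kappa_T)$ separately.

**The first two terms.** Take $\Sigma_t=I$. For the first term, let all slopes be equal, with $m=\lceil N^{1/(2r+1)}\rceil$ and $\tau^2=c/N$. For the second, let all source slopes vanish, with $m=\lceil k_0\rceil$ and $\tau^2=c/n_0$. For small $c$, both families satisfy (1), and Lemma 3 gives the two bounds.

**Parameters for the third term.** Fix an integer $\ell\ge2$ and a large constant $A$ that does not depend on $\ell$. Set
$$q=2\ell,\qquad\rho=\frac{\eta}{20\ell^2},\qquad k=\lceil\ell^AnT^{2/\ell}\rceil,\qquad a=\ell^{-A}hk^{-r},$$
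$$m=\big\lfloor\min\{\ell^{-A\ell}a\sqrt{n_0},\,d_0\}\big\rfloor,\qquad\tau=c_0/\sqrt{n_0}.$$
Choose $c_0\le1/4$ small enough that every vertex has RKHS norm at most one. We have
$$|\theta|\le m\tau\le\ell^{-A\ell}a,\qquad a\sqrt k\le1. \tag{9}$$

We will prove the lower bound $c(m+1)/n_0$. If $m<q\ell k$, then for $A\ge3r$,
$$m^{r+1}\le(q\ell k)^ra\sqrt{n_0}\le h\sqrt{n_0}=k_0^{r+1/2}.$$
In that case $m\le k_0$, and the second term already gives the bound. Assume therefore that $m\ge q\ell k$.

**A random source.** Let $\mathrm{lo}$ consist of the first $q\ell k$ coordinates, and let $\mathrm{hi}=\{m+1,\dots,2m\}$. Divide $\mathrm{lo}$ into blocks of size $k$, indexed by $i\le q$ and $j\le\ell$. Let $v_{ij}$ be independent uniform unit vectors in these blocks.

Independently, let $u_i=\zeta_i\varepsilon_i$ for $i\le q$. Here the $\zeta_i$ are uniform on $\{0,\rho/q,2\rho/q,\dots,\rho\}$, the $\varepsilon_i$ are uniform unit vectors in $\mathbb R^{\rm hi}$, and all are independent. Call the joint law of $(v,\zeta,\varepsilon)$ the *base prior*.

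Given these variables and a vertex $\theta$, put
$$\Omega=I+\rho\sum_{i\le q}\sum_{j<\ell}v_{ij}\odot v_{i,j+1}.$$
Generate an observation from independent $z_{\rm lo}\sim N(0,\Omega)$, $\xi\sim N(0,I_m)$ and $\epsilon\sim N(0,1)$ by
$$z_{\rm hi}=\xi+\sum_iu_i\,v_{i\ell}^\top\Omega^{-1}z_{\rm lo},\qquad Y=\theta^\top\xi+a\sum_iv_{i1}^\top\Omega^{-1}z_{\rm lo}+\epsilon .$$
The rest of the curve is independent and has its target law.

Eliminating $\xi$ gives
$$Y=\theta^\top z_{\rm hi}+\delta^\top z_{\rm lo}+\epsilon,\qquad\delta=\Omega^{-1}\sum_i\big(av_{i1}-(\theta^\top u_i)v_{i\ell}\big).$$
Since $\|\Omega^{-1}\|\le2$, we have $|\delta|\le4qa$. The offset therefore has RKHS norm at most $Cqa(q\ell k)^r$, which is at most $h$ for large $A$.

Let $R$ be the $\ell\times\ell$ tridiagonal matrix with diagonal entries $1$ and adjacent entries $\rho$. Put $\gamma=(R^{-1})_{1\ell}$ and $\gamma'=(R^{-1})_{\ell\ell}$. Both have absolute value at most $2$. Since $0<\det R\le1$,
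$$|\gamma|=\rho^{\ell-1}/\det R\ge\rho^{\ell}.$$
The variance of $Y$ is $\varsigma^2=1+m\tau^2+qa^2(R^{-1})_{11}$, which is the same for all $\theta,u,v$.

Let $e$ be the coordinate vector of the response. The covariance of $(Y/\varsigma,z_{\rm lo},z_{\rm hi})$ is $I+\Delta(\theta,u,v)$, where
$$\Delta(\vartheta,u,v)=\frac1\varsigma\,e\odot\Big(\vartheta+a\gamma\sum_iu_i\Big)+\sum_i\Big[\frac a\varsigma\,e\odot v_{i1}+\rho\sum_{j<\ell}v_{ij}\odot v_{i,j+1}+v_{i\ell}\odot u_i+\gamma'u_iu_i^\top\Big]. \tag{10}$$
We regard $\vartheta\in\mathbb R^{\rm hi}$ as a free variable, with $\varsigma$ held fixed. The triangle inequality gives
$$\|\Delta(\theta,u,v)\|_{\rm HS}\le C\ell a+8\ell^2\rho\le\eta$$
for large $A$. Thus every realization satisfies (1) and (HS).

**Conclusion.** For each vertex $\theta$, draw the parameters of the $T$ sources independently from the base prior reweighted by the density $w_\theta$ of Lemma 4. By Lemma 5, the laws of the entire source data at any two vertices are within total variation distance $1/4$. For neighboring vertices, the target sample adds at most $\tau\sqrt{n_0}\le1/4$. Lemma 3 gives the lower bound $c(m+1)/n_0$.

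Finally,
$$m+1\ge\min\{\ell^{-C\ell}T^{-2r/\ell}hn^{-r}\sqrt{n_0},\;d_0\}.$$
The choice $\ell=\lceil(\log T'/\log\log T')^{1/2}\rceil\ge2$ gives $\ell^{-C\ell}T^{-2r/\ell}\ge\kappa_T$, once the constant in $\kappa_T$ is large enough. ∎

### B.3 Proofs of the Propositions

**Proposition 1.** Take $d=\lceil N^{1/(2r+1)}\rceil$. Let $\hat\theta_{\mathcal S}$ be pooled least squares on the remaining source scores, and let $V=V_{\lceil k_0\rceil}$. Under (C) we have $\Gamma_t=\Gamma_0\Sigma_t$, so (2) is solved by
$$f_{\mathcal S}=f_0+\bar\Sigma^{-1}\frac1T\sum_t\Sigma_t(f_t-f_0),\qquad\|f_{\mathcal S}-f_0\|\le3h.$$
By Lemma 1, the population least squares coefficient is
$$\theta_{\mathcal S}=\bar S^{-1}U^*\bar\Gamma f_{\mathcal S}=Jf_{\mathcal S}+O(d^{-r}).$$
The argument for (4) applies unchanged. Hence $\operatorname{dist}(\theta_0-\hat\theta_{\mathcal S},V)^2=O_{\mathbb P}(N^{-b}+h^2k_0^{-2r})$, and Lemma 2 gives the upper bound. The first two constructions in Section B.2 lie in $\Theta_{\rm C}(h)$ and give the lower bound. ∎

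**Proposition 2.** Use population scores. Take $\theta\in\mathcal Q(m,\tau)$ with $m=\lceil d_0\rceil$ and $m\tau^2=c\min\{h^2,n_0^{-b}\}$. Let $a=h\sqrt{s_1}$, and give the two sources the coefficients and covariances
$$\theta\pm ae_1,\qquad\Sigma_\pm=I\mp a^{-1}e_1\odot\theta .$$
For small $c$, conditions (1) and (HS) hold and $\tau\sqrt{n_0}\le1/2$. The covariances average to $I$, and
$$\Sigma_\pm(\theta\pm ae_1)=\pm(a-|\theta|^2/a)\,e_1 .$$
These two vectors sum to zero, so $\beta_{\mathcal S}=0$. Now apply Lemma 3 to the target sample. ∎

### B.4 Lemmas

**Lemma 1.** *Put $Jf=(\hat s_j^{1/2}\langle f,\hat\phi_j\rangle)_{j\le d}$. Under either condition of Assumption 2, the following hold with probability at least $1-Cd^2/N$. All laws are conditional on the observations used in the Score Step.*

*(a) In each task $t\ge0$, we have $z\sim N(0,S_t)$ with $cI\preceq S_t\preceq CI$. Moreover $Y=z^\top\theta_t+\tilde\epsilon$, where $|\theta_t|\le C$ and $\tilde\epsilon$ is independent Gaussian noise of variance at most $C$. Under (HS), $\|S_t-I\|_{\rm HS}\le C$.*

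*(b) For all $f$,*
$$\sum_jj^{2r}(Jf)_j^2\lesssim\|f\|^2,\qquad\|\Gamma_t^{1/2}(f-UJf)\|\lesssim d^{-r}\|f\|.$$
*Also $|\theta_t-Jf_t|\lesssim d^{-r}$.*

*(c) For all $\theta$, $\ \mathcal E(L_K^{1/2}U\theta)\lesssim|\theta-\theta_0|^2+d^{-2r}$.*

*Proof.* We have $\frac12\Gamma_0\preceq\bar\Gamma\preceq\frac32\Gamma_0$ and $\frac13\bar\Gamma\preceq\Gamma_t\preceq3\bar\Gamma$. Let $\lambda=s_d/8$ and $\Gamma_\lambda=\bar\Gamma+\lambda I$. Then $\operatorname{tr}(\Gamma_\lambda^{-1}\Gamma_t)\lesssim d$, so Gaussian fourth moments give
$$\mathbb E\|\Gamma_\lambda^{-1/2}(\hat\Gamma-\bar\Gamma)\Gamma_\lambda^{-1/2}\|_{\rm HS}^2\lesssim d^2/N .$$
Work on the event that this norm is at most $1/2$. There
$$\tfrac12\Gamma_\lambda\preceq\hat\Gamma+\lambda I\preceq\tfrac32\Gamma_\lambda. \tag{11}$$
The min–max principle gives $3s_j/16\le\hat s_j\lesssim s_j$ for $j\le d$. This proves the first bound in (b), and it shows that $\lambda U^*U\preceq\frac23I$.

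Since $U^*\hat\Gamma U=I$, (11) now gives $U^*\Gamma_\lambda U\preceq4I$ and $U^*\bar\Gamma U\succeq\frac49I$. Hence $S_t=U^*\Gamma_tU$ is bounded above and below, and
$$\|\bar S-I\|_{\rm HS}=\|U^*(\bar\Gamma-\hat\Gamma)U\|_{\rm HS}\le2.$$
Under (HS), we also have $\|S_t-\bar S\|_{\rm HS}\le\|\Gamma_0^{1/2}U\|^2\|\Sigma_t-\bar\Sigma\|_{\rm HS}\le C$, where $\Sigma_0=I$. Joint Gaussianity and $\operatorname{Var}Y\le C$ give the rest of (a), with $\theta_t=S_t^{-1}U^*\Gamma_tf_t$.

The operator $UJ$ projects onto the span of $\hat\phi_1,\dots,\hat\phi_d$. By (11),
$$\|\Gamma_t^{1/2}(f-UJf)\|^2\le6(\hat s_d+\lambda)\|f\|^2,$$
which is the second bound in (b). The third follows from $\theta_t-Jf_t=S_t^{-1}U^*\Gamma_t(f_t-UJf_t)$. Part (c) follows from (a), (b) and the triangle inequality. ∎

**Lemma 2.** *On the event of Lemma 1, if $p=\dim V\le n_0/2-1$, then*
$$\mathbb E[\mathcal E(\hat\beta)\mid\text{sources}]\lesssim p/n_0+\operatorname{dist}(\theta_0-\hat\theta_{\mathcal S},V)^2+d^{-2r}.$$

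*Proof.* Let $\varrho$ be the distance from $\theta_0-\hat\theta_{\mathcal S}$ to $V$ in the norm $|S_0^{1/2}\cdot|$. Calibration is least squares in a $p$-dimensional Gaussian linear model with noise variance at most $C+\varrho^2$. The formula for the mean of an inverse Wishart matrix gives
$$\mathbb E|S_0^{1/2}(\hat\theta-\theta_0)|^2\le\varrho^2+(C+\varrho^2)\frac{p}{n_0-p-1}.$$
Now apply Lemma 1(a) and (c). ∎

**Lemma 3 (Assouad).** *For each $\theta\in\mathcal Q(m,\tau)$, fix a prior on parameters with target coefficient $\theta$. Suppose that the marginal laws of the data at neighboring vertices are within total variation distance $1/2$. Then every estimator satisfies $\mathbb P(\mathcal E\ge m\tau^2/8)\ge1/8$ at some parameter.*

*Proof.* Draw $\theta$ uniformly. The excess risk is at least $\tau^2$ times the number of wrongly estimated signs. Each sign is wrong with probability at least $1/4$. A variable in $[0,m]$ with mean at least $m/4$ is at least $m/8$ with probability at least $1/8$. ∎

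**Lemma 4 (Moment matching).** *In Section B.2, each vertex $\theta$ has a density $0\le w_\theta\le2$ with respect to the base prior such that*
$$\mathbb E\big[w_\theta\,F(\Delta(\theta,u,v))\big]=\mathbb E\,F(\Delta(0,u,v)) \tag{12}$$
*for every polynomial $F$ of degree at most $\ell$. In particular, the left side does not depend on $\theta$.*

*Proof.* Put $\Phi(\vartheta,u)=\mathbb E_vF(\Delta(\vartheta,u,v))$. This polynomial has degree at most $\ell$ in $\vartheta$ and at most $q$ in each $u_i$. Write $\partial=\theta^\top\nabla_\vartheta$ and $\partial_i=\theta^\top\nabla_{u_i}$.

*Step 1: exchanging derivatives.* We show that
$$\partial_i\Phi=a\gamma\,\partial\Phi\qquad\text{whenever }u_i=0. \tag{13}$$
By (10), the difference of the two sides is $\mathbb E_v\langle\nabla F(\Delta),v_{i\ell}\odot\theta\rangle$. The gradient $\nabla F$ has degree at most $\ell-1$. Expand it multilinearly in the summands of (10). Every resulting term omits at least one of the $\ell$ links
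$$e\odot v_{i1},\quad v_{i1}\odot v_{i2},\quad\dots,\quad v_{i,\ell-1}\odot v_{i\ell}.$$
Suppose it omits the link ending at $v_{ij}$. Change the signs of $v_{ij},\dots,v_{i\ell}$. This preserves the law of $v$, and because $u_i=0$ it preserves every other summand of (10). It changes the sign of $v_{i\ell}\odot\theta$. The term therefore has mean zero, which proves (13).

*Step 2: writing derivatives as expectations.* Newton's forward difference formula on the grid of $\zeta_i$ gives a function $g$ with
$$\mathbb E\,g(\zeta_i)P(\zeta_i)=P'(0)$$
for all univariate polynomials $P$ of degree at most $q$. It satisfies $|g|\le(q+1)q2^{q+1}/\rho$. Define
$$g_i^0=(q+1)\mathbf 1\{\zeta_i=0\},\qquad g_i^1=\frac{g(\zeta_i)\,|\theta|\operatorname{sign}(\theta^\top\varepsilon_i)}{\mathbb E|\varepsilon_{i1}|}.$$
For every polynomial $P$ of degree at most $q$ on $\mathbb R^{\rm hi}$, rotation invariance gives
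$$\mathbb E\,g_i^0P(u_i)=P(0),\qquad\mathbb E\,g_i^1P(u_i)=\theta^\top\nabla P(0).$$
Since $\mathbb E|\varepsilon_{i1}|\gtrsim m^{-1/2}$ and $|\theta|=\tau\sqrt m$, we have $|g_i^1|\le C^\ell m\tau$.

*Step 3: the density.* For $I\subseteq\{1,\dots,q\}$, let $u_I$ be $u$ with the vectors outside $I$ set to zero. Every monomial of $\Phi$ involves at most $\ell$ of the $u_i$. Inclusion–exclusion therefore gives
$$\Phi(\vartheta,u)=\sum_{|I|\le\ell}c_I\,\Phi(\vartheta,u_I),$$
where the $c_I$ do not depend on $F$ and $|c_I|\le2^q$.

For $p\le\ell$, let $I_p$ be the $p$ smallest indices outside $I$. They exist because $q=2\ell$. Identity (13) holds for all values of $\vartheta$ and of the other $u_{i'}$, so it can be differentiated in them and iterated. Taylor's formula then gives
$$\Phi(0,u_I)-\Phi(\theta,u_I)=\sum_{p=1}^\ell\frac{(-1)^p}{p!}\,\partial^p\Phi(\theta,u_I)=\sum_{p=1}^\ell\frac{\big(\prod_{i\in I_p}\partial_i\big)\Phi(\theta,u_I)}{p!\,(-a\gamma)^p}.$$
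By Step 2 and independence, (12) holds with
$$w_\theta=1+\sum_{|I|\le\ell}\ \sum_{p=1}^\ell\frac{c_I}{p!\,(-a\gamma)^p}\prod_{i\in I_p}g_i^1\prod_{i\notin I\cup I_p}g_i^0 .$$
By (9) and $|\gamma|\ge\rho^\ell$,
$$|w_\theta-1|\le4^q(q+1)^q\sum_{p\ge1}\frac1{p!}\Big(\frac{C}{\rho\,\ell^{A}}\Big)^{\ell p}.$$
For a large enough constant $A$, this is at most one for every $\ell\ge2$. Taking $F=1$ in (12) shows that $\mathbb Ew_\theta=1$. ∎

**Lemma 5.** *Let $P_\theta$ be the marginal law of the $n$ observations of one source under the prior of Lemma 4. For large enough $A$, any two vertices satisfy $\operatorname{TV}(P_\theta,P_{\theta'})\le1/(4T)$.*

*Proof.* Let $\mathbb Q$ be the law of $n$ standard Gaussian vectors. Let $\mathcal L_\Delta$ be the likelihood ratio of $N(0,I+\Delta)^{\otimes n}$ with respect to $\mathbb Q$. For $\|\Delta\|,\|\Delta'\|\le1/2$, Gaussian integration gives
$$\langle\mathcal L_\Delta,\mathcal L_{\Delta'}\rangle_{L^2(\mathbb Q)}=\det(I-\Delta\Delta')^{-n/2}.$$
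The Hermite coefficients of $\mathcal L_\Delta$ have generating function $\exp(\frac12\sum_{i\le n}y_i^\top\Delta y_i)$. Thus $\mathcal L_\Delta=\sum_j\mathcal L_\Delta^{(j)}$, where $\mathcal L_\Delta^{(j)}$ has Hermite degree $2j$ and is a homogeneous polynomial of degree $j$ in $\Delta$. By orthogonality, for $|s|\le1$,
$$\sum_js^j\langle\mathcal L_\Delta^{(j)},\mathcal L_{\Delta'}^{(j)}\rangle=\det(I-s\Delta\Delta')^{-n/2}. \tag{14}$$

By Lemma 4, the components of $dP_\theta/d\mathbb Q$ with $j\le\ell$ do not depend on $\theta$. It suffices to show that the remainder has $L^2(\mathbb Q)$ norm at most $1/(4T)$. Since $w_\theta\le2$, its squared norm is at most
$$4\,\mathbb E\sum_{j>\ell}\big|\langle\mathcal L_\Delta^{(j)},\mathcal L_{\Delta'}^{(j)}\rangle\big|, \tag{15}$$
where $\Delta,\Delta'$ are independent draws from the base prior at the same vertex $\theta$.

Write $\Delta=\Pi H\Pi^\top$, where the $\nu=q\ell+q+2\le4\ell^2$ columns of $\Pi$ are
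$$v_{ij},\qquad\varepsilon_i,\qquad k^{-1/4}e,\qquad k^{-1/4}\theta/|\theta| .$$
By (9) and (10), the entries of $H$ can be taken in $[-1,1]$. Write $\Delta'=\Pi'H'\Pi'^\top$ in the same way, and let $\omega$ be the largest absolute entry of $\Pi^\top\Pi'$.

Each such entry is bounded either by $k^{-1/2}$ or by the absolute value of a coordinate of a uniform unit vector in dimension at least $k$. The even moments of that coordinate are at most those of $N(0,1/k)$. Hence
$$\mathbb E\exp(k\omega^2/4)\le2\nu^2. \tag{16}$$

The nonzero eigenvalues of $\Delta\Delta'$ are those of $H(\Pi^\top\Pi')H'(\Pi'^\top\Pi)$. There are at most $\nu$ of them, and their moduli are at most $\mu=\min\{1/4,\nu^4\omega^2\}$. The coefficients in (14) are therefore dominated by those of $(1-s\mu)^{-n\nu/2}$. Taylor's remainder formula, with $n\nu/2+\ell\le n\nu$, bounds the sum in (15) by
$$\frac{(n\nu\mu)^\ell}{\ell!}\,e^{2n\nu\mu}.$$

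Put $y=k\omega^2/8$ and $\chi=8n\nu^5/k$. Then $n\nu\mu\le\chi y$, and $\chi\le1/2$ for large $A$. The last display is thus at most $\chi^\ell e^{2y}$. By (16) and the choice of $k$, the quantity (15) is at most
$$8\nu^2\chi^\ell\le8\nu^2\big(8\nu^5\ell^{-A}\big)^\ell\,T^{-2}\le\frac1{16T^2}$$
for large $A$, uniformly in $\ell\ge2$. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 3

Work on the event of Lemma 1, and put $E_t=S_t-I$. The eigenvalues of $S_t$ lie in $[c,C]$, and $\|E_t\|_{\rm HS}\le C$. For $1+\mu\in[c,C]$ we have $-C\mu^2\le\log(1+\mu)-\mu\le0$. The weights $\pi_t=D(E_t)$ therefore lie in $[c,1]$.

**Bias.** For complex $w$,
$$|(1+w)e^{-w}|\le e^{|w|^2/2},\qquad|e^{-w}|\le2e^{|w|^2/2}.$$
Diagonalizing a symmetric $E$, we see that $|D(wE)|$ and $\|G(wE)\|$ are at most $2\exp(|w|^2\|E\|_{\rm HS}^2/2)$. Cauchy's estimate on the circle $|w|=\sqrt p/\|E\|_{\rm HS}$ gives, for $p\ge1$,
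$$|D_p(E,\dots,E)|,\ \ \|G_p(E,\dots,E)\|\ \le\ 2\big(\|E\|_{\rm HS}\sqrt{e/p}\big)^p. \tag{17}$$

By independence and multilinearity, $\mathbb E\hat D_t$ is the degree-$\ell$ truncation of $D(E_t)$. Likewise $\mathbb E\hat g_t$ is the truncation of $G(E_t)$ applied to $\mathbb E[zY]=S_t\theta_t$, and $G(E_t)S_t\theta_t=\pi_t\theta_t$. By (17),
$$|\mathbb E\hat D_t-\pi_t|+|\mathbb E\hat g_t-\pi_t\theta_t|\lesssim\sum_{p>\ell}(C/\sqrt p)^p\le n_0^{-1+o(1)},$$
because $\ell\log\ell=(2+o(1))\log n_0$.

**Variance.** By polarization, the norm of a symmetric $p$-linear map is at most $p^p/p!\le e^p$ times its norm on the diagonal. By (17), the maps $D_p$ and $G_p$ thus have norm at most $2(e^3/p)^{p/2}\le C$, with the Hilbert–Schmidt norm on their arguments.

We have $\mathbb E\|\hat E_i\|_{\rm HS}^2\lesssim d^2$ and $\mathbb E|zY|^2\lesssim d$. Since $r>1$, for large $n_0$,
$$\mathbb E\hat D_t^2+\mathbb E|\hat g_t|^2\le(Cd)^{2\ell+2}\le n_0^{\ell+1}\le T/n_0 .$$

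**Calibration.** Averaging over the independent sources and using Lemma 1(b), we obtain
$$\hat\theta_{\mathcal S}=\frac{\sum_t\pi_t\theta_t}{\sum_t\pi_t}+O_{\mathbb P}(n_0^{-1/2})=Jf_\pi+O_{\mathbb P}(n_0^{-1/2}),\qquad f_\pi=\frac{\sum_t\pi_tf_t}{\sum_t\pi_t}.$$
As $f_\pi$ is a convex combination of the $f_t$, it satisfies $\|f_\pi-f_0\|\le h$. Therefore
$$\operatorname{dist}(\theta_0-\hat\theta_{\mathcal S},V_{\lceil k_0\rceil})^2=O_{\mathbb P}(h^2k_0^{-2r}+1/n_0)=O_{\mathbb P}(k_0/n_0).$$
Lemma 2 completes the proof, since $d^{-2r}\le1/n_0$. ∎

### C.2 Proof of Corollary 1

Dividing by the offset rate gives
$$\frac{\Psi(\kappa)}{k_0/n_0}=\Big(\frac{n_0h^{-1/r}}N\Big)^b+1+\min\Big\{\kappa\Big(\frac{n_*}n\Big)^r,\ h^{-2/(2r+1)}\Big\}.$$
Part 1 follows from Theorem 1. The sufficiency in part 2 is Theorem 3.

For necessity, let $T\le n_0^{c_\alpha\ell_0}$. For large $n_0$ we then have $\log T'\log\log T'\le4c_\alpha(\log n_0)^2$. A small enough $c_\alpha$ gives $\kappa_T\ge n_0^{-r\alpha/2}$. With $\kappa=\kappa_T$, the displayed ratio is then at least
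$$\min\{n_0^{r\alpha/2},\ n_0^{2\alpha/(2r+1)}\},$$
which tends to infinity. Theorem 2 therefore excludes the offset rate. ∎
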